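# The Coordination Complexity of the Multiplayer Adversarial Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $M$ players with $K$ arms each faces an adaptive adversary and cannot communicate. Regret is known to be linear if the players act simultaneously, and $O(\sqrt T)$ if they act one at a time and each watches all predecessors. We determine how much of this coordination is needed, in terms of the graph $G$ that records which players interact in the loss. For a fixed partial order, the number of teammates a player must be able to watch is exactly the treewidth of $G$, and the number of sequential stages is exactly its treedepth. Our main result concerns orders that adapt to the arms already played. For pairwise losses and $\log_2 M\le K\le \mathrm{poly}(M)$, both numbers then equal the fractional Hadwiger number $h_f(G)$, up to polylogarithmic factors in $M$. Below this threshold every strategy has linear regret. Above it, our algorithm `LeaderHedge` attains the regret of centralized Hedge: $\tilde O(h_f(G))$ players act in turn, and all others then act at once. On bounded-degree expanders this lowers the coordination needed from $\Theta(M)$ to $\tilde\Theta(\sqrt M)$. The same threshold separates $O(\sqrt T)$ from linear pseudo-regret under bandit feedback.

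## 1 Introduction

In adversarial online learning, a learner repeatedly chooses an arm, suffers a loss set by an opponent, and is compared with the best fixed arm. Hedge (Freund & Schapire, 1997) and EXP3 (Auer et al., 2002) keep the regret at $O(\sqrt T)$ over $T$ rounds. Both depend on drawing the arm from a carefully chosen distribution.

That draw becomes an obstacle when the arm is a joint action of several players who cannot communicate, as in the framework of Chang et al. (2022). The paper *The Learnability of the Multiplayer Adversarial Bandit Problem*, which we cite as LMAB, treats two extremes. Simultaneous players can only draw from product distributions, and its Skull Adversary forces linear regret on them. Fully sequential players can reproduce Hedge, and its algorithm `mHedge-A` does so. This remedy takes $M$ consecutive stages in each round, and the last player must watch $M-1$ teammates. The first question that LMAB leaves open is whether weaker coordination is enough.

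In this work, we answer that question for every pattern of interaction between the players. The loss of a large team is often a sum of local terms, such as interference between nearby transmitters. Let $G$ join two players when they appear in a common term. We ask how many teammates each player must watch, and how many stages a round must have, for sublinear regret to be possible. Appendix A discusses further related work.

**Our contribution** Let $h_f(G)$ be the fractional Hadwiger number of $G$, a relaxation of the size of its largest clique minor. Let $d$ be the dimension of the space of losses, which is at most $(MK)^2$ for pairwise losses. We prove that the least number of stages, and one plus the least number of observations per player, both lie between

$$
\frac{h_f(G)}{e\,M^{1/K}}\qquad\text{and}\qquad O\big(h_f(G)\,\log^{3/2}M\,\log d\big).
$$

The factor $M^{1/K}$ is at most $2$ once $K\ge\log_2M$. The lower bound (Theorem 3) holds even when players choose privately and adaptively whom to watch. The upper bound (Theorem 8) uses a few *leaders*, who act in turn and are watched by everyone. It extends to bandit feedback (Theorem 10). We also characterize exactly which fixed partial orders permit learning (Theorem 5).

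Two consequences show the range of the answer. For unrestricted losses, `mHedge-A` cannot be improved by a single stage or by a single observation for its busiest player. For pairwise losses on any graph with $m\ge1$ edges, $\tilde O(\sqrt m)$ leaders suffice, even when every fixed order needs $\Omega(M)$ stages.

The saving is possible because the team only has to match the local marginals of Hedge. We select an extremal distribution with those marginals. We then show that if its support could not be searched with few questions, $G$ would contain a large fractional clique minor.

## 2 Preliminary

**Losses and the Interaction Graph.** Let $M,K\ge2$, and let $\mathcal A=\{0,\dots,K-1\}^M$ be the set of joint actions. Fix a known collection $\mathcal E$ of subsets of $[M]$, called *groups*, that covers $[M]$. Define

$$
\mathcal F=\Big\{a\mapsto\sum_{g\in\mathcal E}f_g(a_g)\Big\},\qquad d=\dim\mathcal F,\qquad \mathcal L=\{\ell\in\mathcal F:0\le\ell\le1\},
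$$

where the $f_g$ are arbitrary real functions. The adversary chooses losses from $\mathcal L$. The *interaction graph* $G$ joins two players if they share a group. Losses are *pairwise* if every group has at most two players. LMAB studies the case $\mathcal E=\{[M]\}$.

For measures $P,Q$ on $\mathcal A$, write $\langle P,f\rangle=\sum_aP(a)f(a)$. Write $P\equiv Q$ if $\langle P,f\rangle=\langle Q,f\rangle$ for all $f\in\mathcal F$, that is, if they have the same marginal on every group. Logarithms are natural unless marked, and $\tilde O$ hides powers of $\log(MK)$.

**Protocols.** A *plan* for player $v$ is a decision tree. Each internal node names another player, with no repetition along a path, and each leaf names an arm. At an internal node, $v$ waits for the named player to act, reads that player's arm, and follows the corresponding branch. At a leaf, $v$ acts. Write $\tau_v(a)$ for the output of plan $\tau_v$ when its questions are answered according to $a\in\mathcal A$.

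In a *protocol*, the players draw plans independently, and no combination of possible plans deadlocks. By induction on the order of play, the outcome is the unique $a$ with

$$
\tau_v(a)=a_v\quad\text{for all }v. \tag{1}
$$

The distribution of the outcome is the *law* of the protocol. We consider four restrictions.

1. A protocol has *width $s$* if no plan reads more than $s$ players along a path.
2. It has *$s$ stages* if a common schedule partitions the players into sets $S_1,\dots,S_s$, possibly empty, and players read only earlier sets. Each $S_i$ may be any function of the arms played in $S_1,\dots,S_{i-1}$.
3. It *follows* a directed acyclic graph $D$ if every player reads only its parents in $D$.
4. It has *$s$ leaders* if the team walks down a common decision tree of depth at most $s$. The player named at the current node acts, and its arm selects the branch. At a leaf, all remaining players simultaneously play prescribed arms.

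A protocol with $s$ leaders has width $s$ and $s+1$ stages.

**The Learning Problem.** The players agree on a strategy in advance and hold independent private random seeds. The adversary knows the strategy and the history, but not the seeds. In round $t$:

1. The adversary chooses $\ell_t\in\mathcal L$.
2. Each player chooses a plan from its seed and the history. The plans produce a joint action $a_t$.
3. The team suffers $\ell_t(a_t)$, and both $a_t$ and $\ell_t$ become public.

This is full-information feedback, as in LMAB. By (1), each outcome imposes a separate condition on each seed. The seeds therefore remain independent given the history, and so do the plans. A *regime* $\Pi$ is one of the classes 1–3, or a union of such classes. A strategy uses $\Pi$ if, given each history, its plans form a protocol in $\Pi$. The regret is

$$
R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_t(a)\Big].
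$$

Moving the minimum outside the expectation gives the *pseudo-regret*, which is at most $R_T$.

Let $\mathcal Q(\Pi)$ be the set of laws of protocols in $\Pi$. There are finitely many plans, so this set is a finite union of continuous images of products of simplices, and is compact. For probability distributions $P,Q$, define

$$
\rho(P,Q)=\max_{\ell\in\mathcal L}\langle Q-P,\ell\rangle,\qquad \delta(\Pi)=\max_P\min_{Q\in\mathcal Q(\Pi)}\rho(P,Q).
$$

Since $\mathcal L$ is closed under $\ell\mapsto1-\ell$, the function $\rho$ is symmetric. It vanishes exactly when $P\equiv Q$.

**Lemma 1** *The minimax regret of strategies using $\Pi$ lies between $\delta(\Pi)T$ and $\delta(\Pi)T+\sqrt{TM\log(K)/2}$. The lower bound also holds for pseudo-regret.*

**Proof:** Let $P$ attain the maximum in $\delta(\Pi)$. The adversary computes the conditional law $Q_t$ of $a_t$ and picks $\ell_t$ with $\langle Q_t-P,\ell_t\rangle\ge\delta(\Pi)$. Averaging the comparator over $P$ gives the lower bound.

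For the upper bound, let $P_t(a)\propto\exp(-\eta\sum_{r<t}\ell_r(a))$ with $\eta=\sqrt{8M\log(K)/T}$. For every loss sequence, Hedge satisfies

$$
\sum_t\langle P_t,\ell_t\rangle-\min_a\sum_t\ell_t(a)\le\sqrt{TM\log(K)/2} \tag{2}
$$

(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The team plays a law $Q_t$ with $\rho(P_t,Q_t)\le\delta(\Pi)$, using fresh randomness. $\square$

We call $\Pi$ *learnable* if $\delta(\Pi)=0$.

**Graph Parameters.** Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of nonempty connected sets that pairwise touch. Its *order* is the least size of a vertex set meeting all its members. Its *congestion* is the largest number of members containing one vertex. A $K_r$ minor is a bramble with $r$ members and congestion one.

The *fractional Hadwiger number* $h_f(G)$ was introduced by Fox (2011) and independently by Seymour. It is the largest total of nonnegative weights on a bramble such that the members containing any one vertex have total weight at most $1$. Clearly $1\le h_f(G)\le M$. We write $\mathrm{tw}(G)$ for treewidth and $\mathrm{td}(G)$ for treedepth, and use three known facts.

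- The largest order of a bramble is $\mathrm{tw}(G)+1$ (Seymour & Thomas, 1993).
- For an absolute constant $C_0$ and all $r\ge2$, a graph with no $K_r$ minor has average degree at most $C_0r\sqrt{\log r}$ (Kostochka, 1984; Thomason, 1984).
- A graph with $m$ edges has $h_f(G)\le\sqrt{3m+1}$ (Fox, 2011, Proposition 4).

## 3 A Linear-Regret Lower Bound for Weakly Coordinated Teams

The Skull Adversary makes two players randomize between two joint actions and punishes them when they mismatch. We replace the two joint actions by one for each member of a bramble. Because the members touch, any mixture of two of these actions is visible on an edge of $G$. A player who starts one action must therefore first rule out all the others.

**Theorem 2 (Bramble Adversary Theorem)** *Let $\mathcal B$ be a bramble in $G$ with $n$ members, order $b$, and congestion at most $K-1$. Suppose that in every round the protocol has width $b-2$ or has $b-1$ stages. Then some adaptive adversary forces pseudo-regret at least $T/(4n^3M^2)$.*

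**Proof:** At each player $v$, give the members of $\mathcal B$ containing $v$ distinct labels from $\{1,\dots,K-1\}$. Define $x^B\in\mathcal A$ by letting $x^B_v$ be the label of $B$ at $v$ if $v\in B$, and $0$ otherwise. Let

$$
Z=\{\mathbf 0\}\cup\{x^B:B\in\mathcal B\}.
$$

An element of $Z$ is determined by any one of its nonzero coordinates.

Say that $a$ *passes* at a vertex or an edge of $G$ if it agrees there with some element of $Z$. We claim that if $a$ passes everywhere, then $a\in Z$. Suppose $a_v\ne0$. Then $a_v=x^B_v$ for some $B\ni v$. The edge tests and the connectivity of $B$ force $a=x^B$ on $B$ and on all neighbors of $B$. A nonzero coordinate outside $B$ would likewise force $a=x^{B'}$ on some $B'\ne B$. But $B'$ contains a vertex in or adjacent to $B$, and $x^{B'}$ differs from $x^B$ there. Hence $a=x^B$.

Let $P$ be uniform on $\{x^B\}$, and let $Q$ be the law of an allowed protocol. By Lemma 1, it suffices to rule out $\varepsilon:=\rho(P,Q)<1/(4n^3M^2)$. There are at most $M^2-1$ tests. The indicator of failing any one of them belongs to $\mathcal L$ and has mean zero under $P$. For $v\in B$, the indicator of $a_v=x^B_v$ also belongs to $\mathcal L$, and it has mean $1/n$ under $P$. Therefore

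$$
Q(Z^c)\le(M^2-1)\varepsilon<\frac1{4n^3},\qquad Q(x^B)\ge\frac1n-M^2\varepsilon\ge\frac1{2n}\quad\text{for all }B. \tag{3}
$$

We derive a contradiction for each kind of protocol.

*Few stages.* Let $S_1,\dots,S_{b-1}$ be the schedule when all arms are zero. For each $B$, choose $v_B\in B$ in the first of these sets that meets $B$. The chosen players meet every member of $\mathcal B$, so there are at least $b$ of them. Thus two distinct players $u=v_B$ and $v=v_{B'}$ lie in the same $S_i$.

Let $E$ be the event that $\tau_w(\mathbf 0)=0$ for all $w$ in earlier stages and $\tau_u(\mathbf 0)=x^B_u$. Let $F$ be the event $\tau_v(\mathbf 0)=x^{B'}_v$. The outcome $x^B$ implies $E$, and the outcome $x^{B'}$ implies $F$. The two events concern different players, so $\mathbb P(E\cap F)\ge1/(4n^2)$. On $E\cap F$ the outcome carries labels of both $B$ and $B'$, so it lies outside $Z$. This contradicts (3).

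*Small width.* We first construct players $v_1,v_2,\dots$ such that every possible plan of $v_j$, given zero answers, reads only players among $v_1,\dots,v_{j-1}$. Suppose the set $U$ constructed so far misses some $B$. Since $Q(x^B)>0$, the players in $U$ have possible plans under which they all play $0$. If every player outside $U$ had a possible plan that, on zero answers, reads someone outside $U$, these plans together would deadlock. So some player can be appended.

Stop at the first $k$ for which $U=\{v_1,\dots,v_k\}$ meets every member of $\mathcal B$, and put $v=v_k$. Some $B$ satisfies $B\cap U=\{v\}$. The outcome $x^B$ implies $\tau_v(\mathbf 0)=x^B_v$, so this event has probability at least $1/(2n)$.

The players that $\tau_v$ reads on zero answers, together with $v$, number at most $b-1$. They therefore miss some member of $\mathcal B$. By averaging, there is a fixed $B'\not\ni v$ for which the event

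$$
E=\{\tau_v(\mathbf 0)=x^B_v,\ \text{and }\tau_v\text{ reads nobody in }B'\text{ on zero answers}\}
$$

has probability at least $1/(2n^2)$. Let $j<k$ be the first index with $v_j\in B'$, and let

$$
F=\{\tau_{v_i}(\mathbf 0)=x^{B'}_{v_i}\text{ for all }i\le j\}.
$$

The outcome $x^{B'}$ implies $F$, and $F$ is independent of $E$. Hence $\mathbb P(E\cap F)\ge1/(4n^3)$.

On $E\cap F$, player $v_j$ plays the label of $B'$. If the outcome were in $Z$, it would be $x^{B'}$. Then (1) would give

$$
0=x^{B'}_v=\tau_v(x^{B'})=\tau_v(\mathbf 0)=x^B_v\neq0.
$$

So the outcome lies outside $Z$, again contradicting (3). $\square$

Sampling from a weighted bramble gives a bound for every graph and every $K$.

**Theorem 3** *Let $s$ be a positive integer with $s<h_f(G)/(eM^{1/K})$. Suppose that in every round the protocol has width $s-1$ or has $s$ stages. Then some adaptive adversary forces pseudo-regret at least $T/(4K^3M^5)$.*

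**Proof:** Put $h=h_f(G)$, $y=h/(eM^{1/K})>1$, and $n=\lfloor Ky\rfloor$. Then $(K-1)y\le n\le KM$. Draw $n$ members independently from an optimally weighted bramble, in proportion to their weights. Each draw contains a given player with probability at most $1/h$. That player lies in $K$ or more draws with probability at most

$$
\binom nKh^{-K}<\Big(\frac{en}{Kh}\Big)^K\le\frac1M .
$$

So in some sample, every player lies in at most $K-1$ draws. The distinct sets drawn form a bramble with congestion at most $K-1$ and order at least $n/(K-1)\ge y>s$. Apply Theorem 2. $\square$

**Remark 4** *If $G$ is complete, the singletons form a bramble of order $M$ and congestion one. Width $M-1$ and $M$ stages are then both necessary for every $K\ge2$. This covers the unrestricted losses of LMAB, and it holds even if the order changes between rounds or within them.*

## 4 Learning with Weak Coordination

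### 4.1 Fixed Partial Orders

We first let the team follow one directed acyclic graph in all rounds. This gives the benchmark for adaptive orders. The positive half of the next proof is the classical junction-tree construction (Rose et al., 1976; Wainwright & Jordan, 2008).

**Theorem 5** *The regime of protocols following $D$ is learnable if and only if*

$$
\text{every nonempty connected set }C\text{ of }G\text{ has exactly one player with no parent in }C. \tag{4}
$$

*If (4) fails, the minimax regret is at least $T/(8M)$. Among learnable $D$, the least possible maximum in-degree is $\mathrm{tw}(G)$. The least possible number of stages, meaning vertices on a longest directed path, is $\mathrm{td}(G)$.*

**Proof:** Suppose distinct $u,v\in C$ both have no parent in $C$. Let $P$ be uniform on $\mathbf 0$ and the indicator vector of $C$. Let $Q$ be the law of a protocol following $D$, and put $\varepsilon=\rho(P,Q)$.

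Let $H$ be the event that all players outside $C$ play $0$ and all players in $C$ agree. Testing the outside players and the edges of a spanning tree of $C$ gives $Q(H^c)\le(M-1)\varepsilon$. On $H$, the arms of $u$ and $v$ are $\tau_u(\mathbf 0)$ and $\tau_v(\mathbf 0)$. So the independent events $\tau_u(\mathbf 0)=0$ and $\tau_v(\mathbf 0)=1$ each have probability at least $1/2-M\varepsilon$, and together they exclude $H$. If $M\varepsilon<1/8$, this gives $(3/8)^2<1/8$, which is false. Lemma 1 now gives the lower bound.

Suppose instead that (4) holds, and number the players in a topological order of $D$. Let $F_i$ be the set of $j<i$ joined to $i$ by a path of $G$ whose interior vertices all exceed $i$. Applying (4) to such a path shows that $j$ is a parent of $i$.

Given any $P$, let player $i$ draw from $P(a_i\mid a_{F_i})$, and call the resulting law $Q$. If $F_i$ is nonempty and $j=\max F_i$, then concatenating paths at $i$ shows $F_i\subseteq F_j\cup\{j\}$. By induction on $i$, the laws $P$ and $Q$ therefore agree on $F_i\cup\{i\}$. Every group lies in such a set, so $Q\equiv P$.

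The minimum of $\max_i|F_i|$ over all numberings is the elimination-order definition of treewidth. We have shown that the parents $F_i$ are both necessary and sufficient, which proves the claim about in-degree.

Treedepth is the least number of levels in a labeling under which every connected set has a unique vertex of lowest level. Given such a labeling, making all lower-level players parents yields (4). Conversely, under (4), label $v$ by the number of vertices on a longest directed path ending at $v$. The unique source of a connected set has a directed path to each other member, so it alone has the lowest level. $\square$

### 4.2 Adaptive Orders

We now nearly match Theorem 3. The first step is to choose a good representative of each class of equivalent measures. Rank the joint actions by the injective function

$$
\phi(a)=\sum_{v=1}^MK^{M-v}a_v ,
$$

which belongs to $\mathcal F$. For a nonnegative measure $P$, the set $\{Q\ge0:Q\equiv P\}$ is a polytope. Within it, maximize the mass of the highest-ranked action. Subject to that, maximize the mass of the second highest, and so on. Call the result the *canonical measure* $P^\star$. It has two properties.

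**(P1)** The evaluations $f\mapsto f(x)$, for $x\in\operatorname{supp}P^\star$, are linearly independent on $\mathcal F$. In particular, $|\operatorname{supp}P^\star|\le d$. This holds because $P^\star$ is a vertex of the polytope.

**(P2)** Let $J\subseteq\operatorname{supp}P^\star$ be nonempty, with counting measure $\mathbf 1_J$. No nonnegative $R\equiv\mathbf 1_J$ gives mass to an action ranked above all of $J$. Otherwise $P^\star+\epsilon(R-\mathbf 1_J)$ would be a better choice for small $\epsilon>0$.

The main step is to show that no large part of this support is nearly unanimous at every player.

**Lemma 6 (Splitting Lemma)** *There is an absolute constant $C_1$ such that the following holds with $\kappa=C_1h_f(G)\log^{3/2}M$. Let $J\subseteq\operatorname{supp}P^\star$, let $z\in\mathcal A$, and let $c\ge1$ be an integer. Suppose that for every player $v$, at most $c$ members $x\in J$ have $x_v\ne z_v$. Then $|J|\le\kappa c$.*

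**Proof:** Put $h=h_f(G)$ and $n=|J|$.

*Step 1: Cutting actions into patches.* A *patch* is a pair $(x,C)$, where $x\in J$ and $C$ is a connected component of the subgraph of $G$ induced by $\{v:x_v\ne z_v\}$. Every player lies in at most $c$ patches, so there are at most $cM$ patches. Let $\Gamma$ be the graph in which two distinct patches are adjacent when their vertex sets touch.

For an independent set $I$ of $\Gamma$, let $z^I$ equal $x$ on $C$ for each $(x,C)\in I$, and equal $z$ elsewhere. The patches of a single $x$ form an independent set $I$ with $z^I=x$. Every group is a clique of $G$, so it meets at most one patch of an independent set. Hence, for all $f\in\mathcal F$,

$$
f(z^I)=f(z)+\sum_{p\in I}\partial_pf,\qquad\text{where }\partial_pf=f(z^{\{p\}})-f(z). \tag{5}
$$

Now take $J'\subseteq J$ and partition its patches in any way into $|J'|$ independent sets, allowing empty ones. By (5), placing a unit mass at $z^I$ for each part $I$ gives a measure equivalent to $\mathbf 1_{J'}$.

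*Step 2: The graph $\Gamma$ is sparse.* Suppose $\Gamma$ has a $K_r$ minor. For each of its $r$ disjoint connected sets of patches, take the union of their vertex sets. These unions are connected in $G$ and pairwise touch, and each player lies in at most $c$ of them. Giving each union weight $1/c$ shows that $r\le ch$.

So $\Gamma$ has no $K_r$ minor for $r=\lfloor ch\rfloor+1$. By the Kostochka–Thomason theorem and $h\le M$, every subgraph of $\Gamma$ has average degree at most some positive integer

$$
\Delta=O\big(ch\sqrt{\log(cM)}\big).
$$

In particular, any set of patches can be partitioned into $\Delta+1$ independent sets.

*Step 3: Extremality forces many edges.* List $J$ as $x^1,\dots,x^n$ in decreasing order of $\phi$, and put $i_0=n-\Delta-1$. The bound (7) below is immediate if $i_0\le1$, so assume $i_0\ge2$.

Fix $i\le i_0$, and let $I$ be any independent set of patches of $J_i=\{x^i,\dots,x^n\}$. The other patches of $J_i$ fit into $\Delta+1$ independent sets, and $|J_i|\ge\Delta+2$. By Step 1, some nonnegative measure equivalent to $\mathbf 1_{J_i}$ gives mass to $z^I$. Property (P2) yields

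$$
\phi(z^I)\le\phi(x^i). \tag{6}
$$

Call a patch $p$ *positive* if $\partial_p\phi>0$. We draw two conclusions from (5) and (6).

First, taking $I=\emptyset$ gives $\phi(x^{i_0-1})>\phi(x^{i_0})\ge\phi(z)$. So $x^{i_0-1}$ has a positive patch.

Second, if $i\le i_0$ and $j>i$, then every positive patch $p$ of $x^j$ is adjacent to a positive patch of $x^i$. Otherwise $p$ and the positive patches of $x^i$ would form an independent set violating (6).

Let $k_i$ be the number of positive patches of $J_i$, so that $k_{i_0-1}\ge1$. Suppose $\Delta<i\le i_0-1$. Each of these $k_i$ patches has a positive neighbor in each of $x^{i-\Delta},\dots,x^{i-1}$. The positive patches of $J_{i-\Delta}$ therefore span at least $\Delta k_i$ edges. By Step 2 they span at most $\Delta k_{i-\Delta}/2$ edges. Hence $k_{i-\Delta}\ge2k_i$, and iterating gives

$$
2^{\lfloor(i_0-2)/\Delta\rfloor}\le k_1\le cM.
$$

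We conclude that, for an absolute constant $C_2$,

$$
n\le\Delta\big(\log_2(cM)+2\big)+3\le C_2\,c\,h\log^{3/2}(cM). \tag{7}
$$

*Step 4: Removing $c$ from the logarithm.* If $c\le M$, then (7) proves the lemma. Let $c>M$. We may assume $n\ge4c$. Keep each member of $J$ independently with probability $M/c$.

For each player, the number of kept members that disagree with $z$ has mean and variance at most $M$. By Chebyshev's inequality, it exceeds $3M$ with probability at most $1/(4M)$. The number of kept members has mean $nM/c\ge8$ and variance at most its mean. It falls below half its mean with probability at most $1/2$.

So some subset of $J$ has at least $nM/(2c)$ members and satisfies the hypothesis with $3M$ in place of $c$. Applying (7) to this subset gives $n\le6C_2\,c\,h\log^{3/2}(3M^2)$. $\square$

The lemma supplies a player whose arm eliminates a fixed fraction of the remaining support. Making that player the next leader gives Algorithm 1. Ties are broken by smallest index, so all players agree on every step.

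---

**Algorithm 1** `Lead`$(Q)$

1. Set $J\leftarrow\operatorname{supp}Q$.
2. **while** $|J|>1$ **do**
3. $\quad$ For each player $v$, let $z_v$ be the most frequent value of $x_v$ among $x\in J$, counting each $x$ once.
4. $\quad$ Let the next leader $v$ maximize $|\{x\in J:x_v\ne z_v\}|$.
5. $\quad$ The leader privately draws $x\sim Q(\cdot\mid J)$ and plays $a_v=x_v$.
6. $\quad$ Everyone sets $J\leftarrow\{x\in J:x_v=a_v\}$.
7. **end while**
8. All remaining players simultaneously play their coordinates of the single element of $J$.

---

**Theorem 7 (Leader Theorem)** *Let the probability distribution $Q$ be a sum of $q$ canonical measures. Then `Lead`$(Q)$ has law $Q$ and uses at most $\lceil q\kappa\log(qd)\rceil$ leaders on every run. In particular, the group marginals of any distribution on $\mathcal A$ can be reproduced exactly with*

$$
O\big(h_f(G)\log^{3/2}M\,\log d\big)
$$

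*leaders.*

**Proof:** Consider a step with $|J|>1$, and let $c\ge1$ be the maximum in line 4. Earlier leaders are constant on $J$, so the chosen player has not yet acted.

Apply Lemma 6 to the intersection of $J$ with each of the $q$ supports. This gives $|J|\le q\kappa c$. The leader's most frequent arm occurs $|J|-c$ times. Whichever arm is played, the new set therefore has size at most $(1-1/(q\kappa))|J|$. Initially $|J|\le qd$ by (P1), which bounds the number of leaders.

Each leader draws from $Q$ conditioned on the arms played so far. By the chain rule, the outcome has law $Q$. For the last claim, take $Q=P^\star$. $\square$

Our algorithm `LeaderHedge` works as follows. In round $t$, every player computes the Hedge distribution $P_t$ from the proof of Lemma 1, and the team runs `Lead`$(P_t^\star)$.

**Theorem 8** *`LeaderHedge` uses $O(h_f(G)\log^{3/2}M\log d)$ leaders in each round. Against every adaptive adversary, it satisfies*

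$$
R_T\le\sqrt{TM\log(K)/2}.
$$

**Proof:** Theorem 7 bounds the number of leaders. It also shows that, given the history and $\ell_t$, the expected loss is $\langle P_t^\star,\ell_t\rangle=\langle P_t,\ell_t\rangle$. Now apply (2). $\square$

The number of leaders does not depend on $T$. We can now collect the thresholds.

**Corollary 9** *Consider pairwise losses. Let $W$ be the least learnable width, and let $S$ be the least learnable number of stages.*

1. *If $K\ge\log_2M$, then both $W+1$ and $S$ lie between $h_f(G)/(2e)$ and $O(h_f(G)\log^{3/2}M\log(MK))$.*
2. *If $G$ has $m\ge1$ edges, then $W,S=\tilde O(\sqrt m)$.*
3. *On bounded-degree expanders with $2\le K\le\mathrm{poly}(M)$, we have $W,S=\tilde\Theta(\sqrt M)$. Every learnable fixed order has maximum in-degree $\Omega(M)$ and $\Omega(M)$ stages.*
4. *If $K\ge2^M$, then $W=\mathrm{tw}(G)$.*

**Proof:** Part 1 combines Theorems 3 and 8. Part 2 follows from Theorem 8 and $h_f(G)\le\sqrt{3m+1}$.

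For part 3, every balanced separator of an expander has size $\Omega(M)$. Its treewidth and treedepth are therefore $\Omega(M)$, and Theorem 5 applies. Graphs with no $K_r$ minor have balanced separators of size $O(r\sqrt{M\log M})$ (Plotkin et al., 1994). So an expander has a clique minor of order $\Omega(\sqrt{M/\log M})$. Theorem 2 gives the lower bound, and part 2 gives the upper bound.

For part 4, every bramble has congestion at most $2^{M-1}\le K-1$. Theorem 2 and the Seymour–Thomas theorem give $W\ge\mathrm{tw}(G)$. Theorem 5 gives the reverse inequality. $\square$

Applying part 4 to expanders shows that some dependence on $K$ in the number of leaders is unavoidable.

### 4.3 Bandit Feedback

Now suppose that the players learn only $a_t$ and the number $\ell_t(a_t)$. In a leader protocol, watching the leaders already reveals $a_t$. The lower bounds of Section 3 still apply, since the players have less information.

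The new difficulty is that $P_t^\star$ may have too small a support to estimate $\ell_t$. We split $P_t$ into two generic parts and replace each by its canonical measure.

**Theorem 10** *Under bandit feedback, there is a strategy with $O(h_f(G)\log^{3/2}M\log d)$ leaders per round and pseudo-regret at most $C(\mathcal E,K)\sqrt T$ against every adaptive adversary. The constant $C(\mathcal E,K)$ does not depend on $T$.*

**Proof:** Call $Y\subseteq\mathcal A$ a *basis* if its evaluations form a basis of the dual of $\mathcal F$. Then there are unique nonzero $\lambda^Y_y\in\mathcal F$ with $\lambda^Y_y(y')=\mathbf 1\{y=y'\}$ for $y,y'\in Y$, and every $f\in\mathcal F$ equals $\sum_{y\in Y}f(y)\lambda^Y_y$. Let $\Lambda$ be the finite set of these functions over all bases. Put

$$
N=K^M,\qquad\theta=\frac1{4|\Lambda|},\qquad L=\max_{\lambda\in\Lambda,\,a\in\mathcal A}|\lambda(a)|.
$$

Let $P$ have full support. There is a vector $u\in[0,1]^{\mathcal A}$ such that

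$$
|\langle uP,\lambda\rangle|\ge\theta\max_aP(a)|\lambda(a)|\quad\text{for all }\lambda\in\Lambda, \tag{8}
$$

where $uP$ is the pointwise product. To see this, draw $u$ uniformly. For a fixed $\lambda$, condition on all coordinates of $u$ except one attaining the maximum. Then (8) fails with probability at most $2\theta$, and a union bound leaves probability at least $1/2$. The players select such a $u$ by a common deterministic rule.

Let $Q=(uP)^\star+((1-u)P)^\star$, so that $Q\equiv P$. By (P1), the support of $(uP)^\star$ extends to a basis $Y$. For $y\in Y$ and $a\in\mathcal A$,

$$
Q(y)\ge(uP)^\star(y)=\langle uP,\lambda^Y_y\rangle\ge\theta P(a)|\lambda^Y_y(a)|. \tag{9}
$$

The last step uses (8) and the nonnegativity of $(uP)^\star(y)$. In particular, $Q(y)>0$.

Set $\eta=T^{-1/2}$ and $\gamma=\eta N/\theta$. If $\gamma>1/2$, the regret is at most $T\le(2N/\theta)\sqrt T$, so assume $\gamma\le1/2$. In round $t$, let

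$$
w_t(a)\propto\exp\Big(-\eta\sum_{r<t}\hat\ell_r(a)\Big),\qquad P_t=(1-\gamma)w_t+\gamma/N.
$$

Construct $Q_t$ and $Y_t$ from $P_t$ as above, and run `Lead`$(Q_t)$. Theorem 7 with $q=2$ bounds the number of leaders. If $a_t\notin Y_t$, set $\hat\ell_t=0$. Otherwise set

$$
\hat\ell_t=\frac{\ell_t(a_t)}{Q_t(a_t)}\,\lambda^{Y_t}_{a_t}.
$$

Write $\mathbb E_t$ for expectation given the history and $\ell_t$. Then $\mathbb E_t\hat\ell_t=\ell_t$ and $\mathbb E_t|\hat\ell_t(a)|\le dL$. By (9), $P_t(a)|\hat\ell_t(a)|\le1/\theta$. Since $P_t\ge\gamma/N$ and $w_t\le2P_t$, we obtain

$$
\eta|\hat\ell_t|\le1,\qquad\mathbb E_t\langle w_t,\hat\ell_t^{\,2}\rangle\le2NdL/\theta.
$$

The exponential-weights argument, with $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives for every $a$

$$
\sum_t\langle w_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(a)\le\frac{\log N}\eta+\eta\sum_t\langle w_t,\hat\ell_t^{\,2}\rangle.
$$

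Finally, $\mathbb E_t\ell_t(a_t)=\langle P_t,\ell_t\rangle\le\langle w_t,\ell_t\rangle+\gamma$. Taking expectations bounds the pseudo-regret by

$$
\Big(\log N+\frac{N(1+2dL)}{\theta}\Big)\sqrt T.\qquad\square
$$

## 5 Conclusions

The coordination that a team needs against an adaptive adversary is governed by its interaction graph. Fixed orders need treewidth many observations and treedepth many stages. For pairwise losses and $\log_2M\le K\le\mathrm{poly}(M)$, adaptive orders need $h_f(G)$ of each, up to polylogarithmic factors. Under full information the transition is abrupt: an insufficient regime has linear regret, and a sufficient one matches centralized Hedge.

**Practical implications.** Consider transmitters that each interfere with a bounded number of others and face a jammer who knows their strategy. Only $\tilde O(\sqrt M)$ of them need to choose a channel in turn. The rest can listen to those choices and then transmit together. On an expanding network, this saving requires that the order of play be allowed to change.

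**Limitations and future work.** For constant $K$ on general graphs, our bounds differ by a factor $M^{1/K}$ in addition to logarithms. We make no claim about running time. The constant in Theorem 10 is exponentially large, and we do not know whether it can be made polynomial with the same number of leaders. Our algorithms need common feedback, so they do not cover reward asymmetry. Finally, arms are the only signals in our model, as in LMAB. By (P1), a separate broadcast of $\lceil\log_2d\rceil$ bits within each round would remove the need to watch anyone.

## A Additional Related Works

The disadvantage of independent randomization against an opponent is classical in game theory (von Stengel & Koller, 1997). For bandits with collisions, Bubeck et al. (2020, Proposition 1) prove linear regret against an adaptive adversary when there is no shared randomness. Kao et al. (2022), Östman et al. (2023), and Hou (2024) give regret bounds for teams with a prescribed hierarchy. Our question is which hierarchies permit learning, and how small they can be. Our deadlock-free protocols are a finite form of the information structures of Witsenhausen (1971).

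Guestrin et al. (2001) use variable elimination on a coordination graph to choose optimal joint actions by message passing. Counting stages is also related to parallel decoding. Tsui et al. (2026) identify treedepth as the number of separator-based steps needed to decode a Markov random field without error. This is the closest counterpart of the treedepth statement in Theorem 5. Wen et al. (2026) study schedules that adapt to the revealed values. These decoding results concern the whole target distribution. Theorem 7 preserves only its group marginals, and uses that freedom to go below treewidth.

Grohe & Marx (2009) showed that brambles of order well above the square root of the treewidth can require exponentially many members. This phenomenon underlies the difference between small and large $K$ in Corollary 9. Hatzel et al. (2020) show that treewidth $k$ guarantees a bramble of congestion two and order $\sqrt k/\mathrm{polylog}(k)$. With Theorem 2, this implies that for $K\ge3$ the quadratic saving in width on expanders is the largest possible, up to logarithms.

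Several tools in Section 4 come from other settings. Canonical measures are barycentric coordinates in a pulling triangulation of the marginal polytope (De Loera et al., 2010). Exchanging connected components of disagreement is standard for Gibbs measures (van den Berg, 1993). The doubling argument in Step 3 follows Irani's (1994) analysis of first-fit coloring. Querying against a plurality vector is the halving method of exact learning (Hegedűs, 1995). The outer algorithm in Theorem 10 is exponential weights with a linear loss estimator, as in Dani et al. (2007). To our knowledge, the Bramble Adversary, the Splitting Lemma, and the resulting characterization by the fractional Hadwiger number are new.
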